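# Can Rankmax Rank? A Sharp Analysis of Ties in Hinge-Rank Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

**Rankmax** is a sparse alternative to Softmax that a recent study of the Softmax family lists as consistent. We show that it is not, and we determine how much of a ranking it retains. The obstruction holds at every **local minimizer**, and for every strictly concave increasing transform of the summed pairwise hinge loss whose slope decays at a polynomial rate. When the class probabilities differ by a factor of at most $C$, Rankmax gives $C$ classes at most $(1+o(1))\log_2 C$ distinct scores, and this count is attained. It separates the $K$ likeliest classes only if their probabilities decay **factorially**. For global minimizers we find the worst-case Top-$K$ **approximation ratio**, with its leading constant, whenever $C/K\to\infty$. For fixed $K$ the ratio is $(1+o(1))\sqrt{8\log C}/\log\log C$, and the same holds for NDCG@$K$. For NDCG without a cutoff it is at most 6.

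## 1 Introduction

A surrogate loss is **consistent** for ranking if minimizing it puts the classes in the right order. Pu, Lian and Chen (2026) compare Softmax with its sparse variants from this viewpoint. They distinguish strictly order preserving prediction maps from weakly order preserving (WOP) ones, and argue that WOP suffices for Top-$k$ calibration and DCG-consistency. Their summary table marks **Rankmax** (Kong et al., 2020), the strongest loss in several of their experiments, as consistent.

We ask how much of that guarantee can hold. Rankmax has a kink one unit below the score of the true class. The kink forces optimal scores onto a grid of unit spacing, and a balance condition between neighbouring grid points leaves room for very few of them. The resulting ties occur in the **scores** themselves, so no decoder can undo them.

Our contributions are summarized in Table 1.

- We prove a **tier inequality** for all local minimizers, with a converse. It gives the asymptotically exact number of distinct scores that Rankmax can use.
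- We identify a **factorial threshold** for ordering the top $K$ classes. We also prove a regret bound, independent of $C$, that survives any polynomial reweighting of the loss.
- We determine the **approximation ratio** of Rankmax at all cutoffs $K=o(C)$, and show that it is bounded for NDCG without a cutoff.

**Table 1.** Ranking properties, with class probabilities $p_1>p_2>\cdots$. The first two rows concern local minimizers and the last two concern global minimizers.

| Property | Softmax | Rankmax | Slope exponent $\gamma$ (§2.3) |
|---|---|---|---|
| Most distinct scores, $p_1/p_C\le C$ | $C$ | $\sim\log_2C$ | $O((1+\gamma)\log C)$ |
| Orders the top $K$ | always | only if $\frac{p_K}{p_1}\le\frac{K(K+1)}{K!}$ | only if $\frac{p_K}{p_1}\le\frac{2K^{2\gamma}}{K!}$ |
| Ratio for NDCG@$K$, $K$ fixed | 1 | $\sim\frac{\sqrt{8\log C}}{\log\log C}$ | – |
| Ratio for NDCG, no cutoff | 1 | $\le 6$ | – |

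## 2 Foundations

### 2.1 Preliminaries

As usual in consistency analysis, we fix an input and optimize a free score vector $s\in\mathbb R^C$. The label has distribution $p$, with $p_1\ge\dots\ge p_C>0$. Write

$$\kappa=p_1/p_C,\qquad P(k)=p_1+\dots+p_k .$$

Rescaling $p$ changes neither minimizers nor ratios, so we normalize it only when discussing additive regret. Logarithms are natural unless a base is shown.

### 2.2 Evaluation Metrics

Sort the classes by decreasing score and break ties uniformly at random. Let $G(K)$ be the expected total weight in the first $K$ positions. This is the Top-$K$ accuracy, and its optimal value is $P(K)$. The **regret** is $P(K)-G(K)$ and the **ratio** is $P(K)/G(K)$.

NDCG@$K$ gives position $i\le K$ the weight $w(i)=1/\log_2(1+i)$. It is a positive combination of $G(1),\dots,G(K)$. Its ratio is again the optimal value divided by the achieved value.

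### 2.3 Rankmax and Hinge-Rank Losses

The **hinge rank** of class $y$ is

$$h_y(s)=\sum_{j=1}^C(1+s_j-s_y)_+\ \ge 1 .$$

The Rankmax map is $\hat p_i(s;y)=(1+s_i-s_y)_+/h_y(s)$. Its cross-entropy loss is $-\log\hat p_y=\log h_y(s)$.

More generally, let $\psi:[1,\infty)\to\mathbb R$ be continuously differentiable and strictly concave, with $\psi'>0$. The **hinge-rank loss** $\psi(h_y(s))$ has risk

$$R(s)=\sum_y p_y\,\psi(h_y(s)).$$

We say that $\psi$ has **slope exponent** $\gamma$ if $x^\gamma\psi'(x)$ is nondecreasing. Two examples are:

- $\psi=\log$, with $\gamma=1$. This is Rankmax. It is also WMRB (Liu and Natarajan, 2017) with one positive and no subsampling.
- $\psi(x)=-1/\log(1+x)$, with $\gamma=3$. This is PropDCG (Agarwal et al., 2019).

The consistency theory of Fenchel–Young losses does not cover Rankmax. For distinct $i,j\ne y$ in the support, $\partial\hat p_i/\partial s_j=-\hat p_i/h_y$. This is not symmetric in $i$ and $j$, so the Rankmax map is not a gradient.

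## 3 Main Results

### 3.1 Structure of Minimizers

Call $s$ a **staircase** if its consecutive distinct values differ by exactly 1. Its **tiers** $B_1,\dots,B_L$ are the sets of classes with equal scores, listed from the top. Set

$$n_t=|B_t|,\qquad N_t=n_1+\dots+n_t,\qquad D_t=N_1+\dots+N_t,$$

with $N_0=D_0=0$. Every $y\in B_t$ has $h_y=\sum_{u\le t}(1+t-u)n_u=D_t$.

**Lemma 3.1 (Staircases).** *Every local minimizer of $R$ is a staircase. Global minimizers exist, and they satisfy $s_i\ge s_j$ whenever $p_i>p_j$.*

*Proof.* Narrowing a gap larger than 1 between consecutive scores leaves the hinge ranks above it unchanged and lowers those below it. So local minimizers have no such gap. The same operation reduces global minimization to a set that is compact up to shifts, which gives existence.

Suppose the scores are not all congruent modulo 1, and let $S$ be one congruence class. No pair with exactly one member in $S$ sits at a kink, so every $h_y(s+\varepsilon\mathbf 1_S)$ is affine for small $|\varepsilon|$. For a class of lowest score, the slope is $|S|$ or $|S|-C$, which is nonzero. Hence $R$ is strictly concave on this segment, and $s$ is not a local minimizer.

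Finally, if $p_i>p_j$ and $s_i<s_j$, then $h_i>h_j$, and exchanging the two scores lowers $R$. ∎

**Example.** Take Rankmax with weights $(5,4,3)$. The four ordered staircases have hinge ranks $(1,3,6)$, $(1,4,4)$, $(2,2,5)$ and $(3,3,3)$. Their values of $e^R$ are $17496$, $16384$, $64000$ and $531441$. The optimum ties classes 2 and 3, so Rankmax is neither Top-2 calibrated nor DCG-consistent.

Let $M_t=\sum_{y\in B_t}p_y$ and $\bar p_t=M_t/n_t$ be the total and mean weights of tier $t$. Define

$$m_t=M_t\,\psi'(D_t),\qquad \lambda_t=m_t+\dots+m_L,$$

with $\lambda_{L+1}=0$ and $\lambda_0=\lambda_1$. Thus $\lambda_t$ is the marginal cost of raising all hinge ranks from tier $t$ downward. For Rankmax, $m_t=\bar p_tn_t/D_t\le\bar p_t$.

**Lemma 3.2 (Tier inequality).** *At every local minimizer, for $1\le t<L$,*

$$m_t\,n_{t+1}\ge N_t\,\lambda_{t+1},\qquad\text{equivalently}\qquad \boxed{\ \frac{N_t}{N_{t+1}}+\frac{\lambda_{t+1}}{\lambda_t}\le1\ }\tag{1}$$

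*Conversely, a staircase with $L\ge2$ is a local minimizer if $p$ is constant on each tier and all the inequalities (1) are strict.*

*Proof.* Lower the first $t$ tiers by a small $\varepsilon>0$. Hinge ranks in tier $t$ rise by $\varepsilon n_{t+1}$, those in later tiers fall by $\varepsilon N_t$, and the others do not change. The derivative $m_tn_{t+1}-N_t\lambda_{t+1}$ must be nonnegative. Substituting $m_t=\lambda_t-\lambda_{t+1}$ gives the second form. The converse is proved in Appendix A.1. ∎

### 3.2 Resolution of Hinge-Rank Losses

By (1), each new tier must at least double $N_t$ or at least halve $\lambda_t$. This limits the number of tiers.

**Theorem 3.3 (Number of distinct scores).**

*(a) Every local minimizer satisfies $4^{L-1}\le C^2\kappa\,\psi'(1)/\psi'(C^2)$. In particular, slope exponent $\gamma$ gives*

$$L\le1+(1+\gamma)\log_2C+\tfrac12\log_2\kappa .$$

*(b) For Rankmax, every local minimizer with $L\ge3$ satisfies*

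$$C^{-1/(L-2)}+(L^2\kappa)^{-1/(L-2)}\le1 .\tag{2}$$

*(c) Fix $a>0$, and let $b_a>1$ solve $b^{-1}+b^{-a}=1$. Over all $p$ with $\kappa\le C^a$, the largest number of tiers in a local minimizer of Rankmax is $(1+o(1))\log C/\log b_a$.*

*Proof.* See Appendix A.2. ∎

For instance, $b_1=2$ and $b_2$ is the golden ratio. The largest dataset of Pu et al. has $C=63{,}001$ items. For that $C$ and $\kappa\le C$, inequality (2) allows at most **22** distinct scores.

A few tiers might still suffice to order the head of the list. The next theorem shows when they do.

**Theorem 3.4 (Factorial threshold).** *Let $K\ge2$. If the first $K$ tiers of a local minimizer are $\{1\},\dots,\{K\}$, then*

$$p_K\,\psi'\!\Big(\frac{K(K+1)}2\Big)\le\frac{2\,p_1\,\psi'(1)}{K!}.$$

*For Rankmax this reads $p_K/p_1\le K(K+1)/K!$. Conversely, if $p_i\propto1/i!$, then for every $\psi$ all global minimizers are free of ties.*

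*Proof.* For $t<K$, inequality (1) gives $\lambda_{t+1}\le\lambda_t/(t+1)$. Hence $m_K\le\lambda_K\le\lambda_1/K!$. The case $t=1$ also gives $\lambda_1\le2m_1$. Since $D_1=1$ and $D_K=K(K+1)/2$, the bound follows.

For the converse, let $t$ be the first tier with two or more classes. Its first class is $t$. Raise the scores of classes $1,\dots,t$ by one. Then $h_t$ falls by at least 1, each $h_j$ with $j>t$ rises by $t$, and the others do not change. By concavity, $R$ changes by at most $\psi'(D_t)\big(t\sum_{j>t}p_j-p_t\big)$. This is negative because $\sum_{j>t}1/j!<1/(t\cdot t!)$. ∎

Pu et al. evaluate at $K=20$. When the probabilities are distinct, no local minimizer of Rankmax is optimal for NDCG@20 unless $p_{20}/p_1<2\times10^{-16}$.

Letting $p$ approach the uniform distribution also limits what a different $\psi$ can achieve. DCG-consistency for all $C$ forces $\psi'(K(K+1)/2)\le2\psi'(1)/K!$, so the gradient on poorly ranked positives must vanish factorially. With polynomial decay, the regret stays bounded away from zero.

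**Theorem 3.5 (Regret independent of $C$).** *Let $\psi$ have slope exponent $\gamma$, and put $\varepsilon=1/(8(1+\gamma))$. If $\kappa\le2$, every local minimizer has a tier with more than $\varepsilon C$ classes. If $C\ge1/\varepsilon$ and $p_i\propto2C-i$, every local minimizer has Top-$K$ regret at least $\varepsilon^2/18$ for some $K$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Approximation Ratio of Rankmax

Let $\rho_K(C)$ be the supremum of $P(K)/G(K)$ over all $p$ and all global minimizers of the Rankmax risk.

Random tie-breaking is the best decoder in this worst case. A minimizer remains a minimizer when $p$ is permuted within its tiers. Averaged over these permutations, a decoder that sees only $s$ earns at most $G(K)$.

**Theorem 3.6 (Sharp ratio).** *Put $E=\sqrt{2\log(C/K)}$. As $C/K\to\infty$, uniformly in $K$,*

$$\boxed{\ \rho_K(C)=(1+o(1))\,\frac{E}{\log E+\log\min\{K,E\}}\ }$$

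*For fixed $K$, the worst-case ratios for Top-$K$ accuracy and for NDCG@$K$ are both $(1+o(1))\sqrt{8\log C}/\log\log C$.*

*Proof.* See Appendices A.4–A.6. ∎

The hard instances place $K$ heavy classes above a long, almost flat tail. Lifting the heavy classes clear of their neighbours would raise the hinge rank of the whole tail, so the optimum leaves them tied with many light classes. The optimal accuracy in these instances is small, so Theorem 3.6 measures relative loss, while Theorem 3.5 measures absolute loss.

Pu et al. also ask about the gap between NDCG with and without a cutoff. For Rankmax this gap is unbounded.

**Proposition 3.7.** *Every global minimizer of Rankmax attains at least $1/6$ of the optimal NDCG without a cutoff.*

*Proof.* See Appendix A.7. ∎

### 3.4 A Consistent Sparse Alternative

Removing the kink restores the ordering, with the same support and the same $\Theta(C)$ cost. The following loss has the pairwise form studied by Yang et al. (2024). The proof is the standard argument for differentiable pairwise losses (Zhang, 2004; Wang and Scott, 2023), which we include for contrast.

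**Proposition 3.8.** *Let $\phi(u)=(1+u)_+^q$ with $q>1$, and let $\tilde h_y=\sum_j\phi(s_j-s_y)$. The risk $\tilde R=\sum_yp_y\log\tilde h_y$ has global minimizers, and each satisfies $s_i>s_j$ whenever $p_i>p_j$.*

*Proof.* The risk is differentiable and tends to infinity with $\max s-\min s$, so minimizers exist. Let $p_i>p_j$. Exchanging scores rules out $s_i<s_j$. If $s_i=s_j$, then

$$\partial_i\tilde R-\partial_j\tilde R=-(p_i-p_j)\,\frac{\sum_l\phi'(s_l-s_i)}{\tilde h_i}<0,$$

which contradicts stationarity. ∎

## 4 Related Works

**Hinge losses and ordered partitions.** A linear $\psi$ gives the Weston–Watkins loss, which is not classification-calibrated (Liu, 2007; Tewari and Bartlett, 2007). The closest work to ours is Wang and Scott (2020). They show that its risk is minimized at a staircase, and $D_t-1$ is their ordered partition loss. Lemma 3.1 extends that description to strictly concave $\psi$ and to local minimizers. Linearizing $\psi$ to obtain a reweighted hinge problem, as Lemma 3.2 does, is the step behind the convex–concave procedure of Agarwal et al. (2019). Our contribution is to determine how many tiers can occur and what the ties cost.

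**Consistency for Top-$K$ metrics.** Yang and Koyejo (2020) and Wang et al. (2022) prove that other hinge surrogates are inconsistent for Top-$K$ criteria. Finocchiaro et al. (2022) construct a consistent polyhedral Top-$K$ surrogate, so our conclusions do not extend to all losses with kinks. Struminsky et al. (2018) quantify inconsistency for a quadratic surrogate. We know of no earlier published bound on the number of tiers or on the approximation ratio of Rankmax, WMRB or PropDCG.

## 5 Conclusion

The consistency attributed to Rankmax fails, and the results above give the guarantees that can replace it. They concern free scores. We do not analyze low-rank backbones, weight decay or early stopping, any of which may prevent exact ties in practice. Two points bear on the choice of a loss:

- When the model can fit its scores freely, Rankmax sorts classes into a few tiers and does not order them within a tier.
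- Changing the outer function can restore the full ranking only if its slope vanishes factorially. Smoothing the hinge restores it at global minimizers and keeps the sparsity.

## A Supplementary Proofs

### A.1 Converse in Lemma 3.2

For small $v$ we have $R(s+v)=R(s)+\Phi(v)+o(\|v\|)$, where

$$\Phi(v)=\sum_t\frac{m_t}{n_t}\sum_{y\in B_t}\Big[\sum_{j\in B_1\cup\dots\cup B_t}(v_j-v_y)+\sum_{j\in B_{t+1}}(v_j-v_y)_+\Big]$$

and $B_{L+1}=\emptyset$. Let $\bar v_t$ be the mean of $v$ on $B_t$. The linear terms sum to

$$\sum_{t<u}n_tm_u(\bar v_t-\bar v_u)=-\sum_{t<L}N_t\lambda_{t+1}(\bar v_{t+1}-\bar v_t).$$

Therefore

$$\Phi(v)=\sum_{t<L}\frac1{n_tn_{t+1}}\sum_{y\in B_t,\ j\in B_{t+1}}\Big[m_tn_{t+1}(v_j-v_y)_+-N_t\lambda_{t+1}(v_j-v_y)\Big].$$

When (1) is strict, each bracket is positive unless $v_j=v_y$. So $\Phi(v)>0$ for every nonconstant $v$. By homogeneity and compactness, $\Phi(v)\ge c\|v\|$ on $\mathbf 1^\perp$ for some $c>0$. Since $R$ is shift invariant, $s$ is a local minimizer. ∎

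### A.2 Proof of Theorem 3.3

**(a)** The two ratios in (1) have product at most $1/4$. Multiplying over $t$ gives $4^{L-1}\le(C/N_1)(\lambda_1/\lambda_L)$. Since $1\le D_t\le C^2$, we have $\lambda_1\le Cp_1\psi'(1)$ and $\lambda_L\ge p_C\psi'(C^2)$. This proves the first bound. The second follows from $\psi'(1)/\psi'(C^2)\le C^{2\gamma}$.

**(b)** Average (1) over $t=1,\dots,L-2$, and apply the AM–GM inequality to each of the two sums:

$$\Big(\frac{N_1}{N_{L-1}}\Big)^{1/(L-2)}+\Big(\frac{\lambda_{L-1}}{\lambda_1}\Big)^{1/(L-2)}\le1 .$$

We have $N_1/N_{L-1}\ge1/C$ and $\lambda_1\le Lp_1$. Inequality (1) at $t=L-1$ gives

$$\lambda_{L-1}\ge\lambda_LC/n_L=\bar p_LC/D_L\ge p_C/L .$$

Together these prove (2).

**(c)** Part (a) gives $L=O(\log C)$, so $L^2\kappa\le C^{a+o(1)}$. With $b=C^{1/(L-2)}$, inequality (2) yields $b^{-1}+b^{-a-o(1)}\le1$. Hence $b\ge b_a-o(1)$, which is the upper bound.

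For the lower bound, fix $b>b_a$ and $a'\in(0,a)$ with $b^{-1}+b^{-a'}<1$. Set

$$L=\lfloor\log_bC\rfloor-c,\qquad N_t=\lfloor Cb^{\,t-L}\rfloor\quad(1\le t\le L).$$

For a large enough integer constant $c$, we have $N_t/N_{t+1}+b^{-a'}<1$ for $1\le t<L$, and $D_t/n_t=\Theta(1)$ for all $t$.

Put $\lambda_t=b^{-a't}$ for $1\le t\le L$ and $\lambda_{L+1}=0$. Give each class in tier $t$ the weight $(\lambda_t-\lambda_{t+1})D_t/n_t$. These weights produce the prescribed $\lambda_t$, so the staircase is a local minimizer by Lemma 3.2. The weights are $\Theta(b^{-a't})$, so $\kappa=O(C^{a'})\le C^a$ for large $C$. Now let $b\downarrow b_a$. ∎

### A.3 Proof of Theorem 3.5

Suppose that every tier has at most $\varepsilon C$ classes. Then $N_{L-j}\ge C/2$ for $1\le j\le\lfloor1/(2\varepsilon)\rfloor$, so $D_{L-1}\ge C/(8\varepsilon)=(1+\gamma)C$. Since $D_L=D_{L-1}+C$,

$$\frac{\psi'(D_{L-1})}{\psi'(D_L)}\le\Big(1+\frac1{1+\gamma}\Big)^\gamma\le e .$$

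Inequality (1) at $t=L-1$ reads

$$n_{L-1}\,\bar p_{L-1}\,\psi'(D_{L-1})\ge N_{L-1}\,\bar p_L\,\psi'(D_L).$$

Hence $n_{L-1}\ge N_{L-1}/(2e)\ge7C/(16e)>C/8\ge\varepsilon C$, a contradiction.

Now let $p_i=(2C-i)/Z$, where the normalizer satisfies $Z\le3C^2/2$. Then $\kappa<2$, so some tier $t$ has $n>\varepsilon C\ge1$ classes. List their probabilities as $q_1>\dots>q_n$, so that $q_i-q_j\ge(j-i)/Z$ for $i<j$. Put $k=\lfloor n/2\rfloor$ and $K=N_{t-1}+k$. Choosing the best $k$ classes of this tier, in place of $k$ random ones, gains

$$\frac1n\sum_{i\le k<j}(q_i-q_j)\ge\frac{k(n-k)}{2Z}\ge\frac{n^2}{18C^2}\ge\frac{\varepsilon^2}{18}.$$

The regret is at least this gain. ∎

### A.4 Global Minimizers of Rankmax

From now on $\psi=\log$ and $s$ is a global minimizer. After relabelling classes of equal weight, $B_t=\{N_{t-1}+1,\dots,N_t\}$. In particular, $h_i\ge i$ and $\bar p_t$ is nonincreasing. Write $\Delta_t=\log(D_{t+1}/D_t)$.

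**Lemma A.1.** *For $1\le t\le L$,*

$$\lambda_{t+1}\le p_{N_t}\Delta_t\qquad(t<L),\tag{A1}$$

$$p_{N_{t-1}+1}\,\log\frac{D_t}{D_{t-1}+1}\le\lambda_{t-1},\tag{A2}$$

$$\big(P(j)-P(N_{t-1})\big)\log\frac{D_t}{D_{t-1}+j}\le j\,\lambda_t\qquad(j\in B_t),\tag{A3}$$

$$D_t\,\bar p_t\le5P(N_t),\tag{A4}$$

$$\lambda_{t+1}\le p_{N_t}\sqrt{3+2\log(C/N_t)} .\tag{A5}$$

*Proof.* Each of the first three bounds compares $s$ with another score vector and uses $\log(h+x)\le\log h+x/h$.

*(A1).* Lower the score of class $N_t$ by one. Its hinge rank becomes $D_{t+1}-1$. Every hinge rank in a later tier falls by 1, and no other hinge rank rises.

*(A2).* Raise the score of class $N_{t-1}+1$ by one. Its hinge rank becomes $D_{t-1}+1$. All other hinge ranks from tier $t-1$ downward rise by 1, and the rest do not change.

*(A3).* Raise the scores of classes $1,\dots,j$ by one. The raised classes of $B_t$ get hinge rank $D_{t-1}+j$. The hinge ranks of classes after $j$ rise by $j$, and the rest do not change.

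*(A4).* Let $1\le u<t$. If $n_{u+1}\ge N_u$, then $N_u\bar p_{u+1}\le M_{u+1}$. Otherwise $D_{u+1}=D_u+N_u+n_{u+1}\le3D_u$, and (1) with $\lambda_{u+1}\ge m_{u+1}$ gives

$$N_u\bar p_{u+1}\le M_uD_{u+1}/D_u\le3M_u .$$

Hence $D_t\bar p_t\le N_t\bar p_t+\sum_{u<t}(3M_u+M_{u+1})\le5P(N_t)$.

*(A5).* Put $q=p_{N_t}$. We may assume $\lambda_{t+1}\ge q$. Let $v$ be the last index with $\lambda_v\ge q$. For $t<u\le v$ we have $m_u\le q$, and (A1) gives $\lambda_u\le q\Delta_{u-1}$. Thus

$$\lambda_u^2-\lambda_{u+1}^2\le2m_u\lambda_u\le2q^2\Delta_{u-1}.$$

Summing gives $\lambda_{t+1}^2\le q^2+2q^2\log(D_v/D_t)$. Also $\Delta_{v-1}\ge\lambda_v/q\ge1$, so $D_v\le2N_v\le2C$. Since $D_t\ge N_t$ and $1+2\log2<3$, the bound follows. ∎

### A.5 Upper Bound in Theorem 3.6

Put $H=\log E+\log\min\{K,E\}$, so that $\log E\le H\le2\log E$. All limits are taken as $E\to\infty$, uniformly in $K$.

Write $G=G(K)$ and $\rho=P(K)/G$. We may assume $\rho\ge E/H$, so $\rho\to\infty$. Let $t$ be the tier containing class $K$, and let $S=P(K)-P(N_{t-1})$. Since the tier means are nonincreasing,

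$$G\ge P(N_{t-1}),\qquad G\ge K\bar p_t,\qquad G/K\ge P(N_t)/N_t .$$

The first inequality gives $S\ge(\rho-1)G$. The third gives $D_t\ge N_t\ge\rho K$. The second, together with (A5), gives

$$\lambda_t\le\bar p_t\big(1+\sqrt{E^2+3}\big)\le(1+o(1))\,EG/K .$$

If $t>1$, then $\bar p_{t-1}\ge S/K$, and (A4) gives $D_{t-1}\le5K/(\rho-1)$. This bound also holds for $t=1$.

Let $d=\lceil K\log\rho/\rho\rceil\le K$ and $j=N_{t-1}+d$. Then $j\le2K\le N_t$, so $j\in B_t$. Moreover, $N_{t-1}\le D_{t-1}=o(d)$. Since $p$ is nonincreasing, $P(j)-P(N_{t-1})\ge dS/K$. Substituting these bounds in (A3) yields

$$(\rho-1)\log\frac{\rho K}{2d}\le(1+o(1))E .$$

Finally, $K/d\ge\frac12\min\{K,\rho/\log\rho\}$ and $\rho\ge E/(2\log E)$. So the logarithm is at least $H-O(\log\log E)=(1-o(1))H$. Therefore $\rho\le(1+o(1))E/H$. ∎

### A.6 Lower Bound in Theorem 3.6

We construct weights for which every global minimizer ties almost all of the $K$ heavy classes with about $KE$ light ones. The main difficulty is to control where the tier boundaries fall.

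Fix $\delta\in(0,1/4)$. Implied constants may depend on $\delta$. Set

$$A=(1-\delta)E/H,\qquad n=K\lceil E\rceil,\qquad
p^0_i=\begin{cases}A,&i\le K,\\ 1+\delta,&K<i\le n,\\ 1,&i>n.\end{cases}$$

For $\eta\in[0,\delta]$ and an integer $z\ge n$ with $\log(z/K)=O(E)$, consider the weights

$$p_i=p^0_i+\eta\,\mathbf 1\{i\le z\}.$$

For large $E$ we have $z<C$, because $\log(C/K)=E^2/2$. The weights are nonincreasing and at least 1. They satisfy $p_1=o(E)$, and $p_i\le2$ for $i>K$. Hence $P(j)\le n+2j$, and (A4) gives

$$D_t\le15\max\{n,N_t\}.\tag{A6}$$

**Step 1. The tail fixes $\lambda_t$.** Take any global minimizer, and let $r$ and $u$ be the tiers containing classes $n+1$ and $z+1$. We claim that

$$\log(D_u/K)=O(E),\qquad u-r=O(1),\qquad \lambda_t=(1+o(1))E\quad(r-1\le t\le u).\tag{A7}$$

By (A5), $\lambda_{u+1}\le\sqrt{E^2+3}$. Every $m_t$ is at most $p_1=o(E)$, so $\lambda_{u-1}=O(E)$. Since $D_{u-1}\le15z$, inequality (A2) gives $\log(D_u/K)=O(E)$. As $D_L\ge C$, this forces $u<L$. A second use of (A2) gives $\log(D_{u+1}/K)=O(E)$. Consequently

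$$\sum_{u<t<L}\Delta_t\ge E^2/2-O(E).\tag{A8}$$

Let $u<t<L$. All classes from $N_u$ onward have weight 1. Hence $m_t=n_t/D_t\le1$, and (A1) and (A2) give

$$\Delta_{t-1}\ge\lambda_t,\qquad \Delta_t\le\lambda_t+1 .$$

*Indices with $\lambda_t<\sqrt E$.* By (1), $m_t\ge N_t/D_{t+1}$. So

$$m_t+m_{t+1}\ge\frac{N_{t+1}}{D_{t+1}}=1-e^{-\Delta_t}\ge\frac{\Delta_t}{1+\Delta_t}\ge\frac{\Delta_t}{\sqrt E+2}.$$

These indices form a final segment, and the sum of $m_t+m_{t+1}$ over them is less than $2\sqrt E$. They therefore contribute $O(E)$ to (A8).

*Indices with $\lambda_t\ge\sqrt E$.* Since $n_t\ge D_t-2D_{t-1}$, we have $m_t\ge1-2e^{-\sqrt E}$. So

$$\lambda_t^2-\lambda_{t+1}^2=m_t(2\lambda_t-m_t)\ge(2-o(1))(\lambda_t+1)\ge(2-o(1))\Delta_t .$$

Summing over these indices and using (A8) gives $\lambda_{u+1}^2\ge(1-o(1))E^2$. Thus $\lambda_{u+1}=(1+o(1))E$.

For $r\le t<u$, inequality (A1) gives $\Delta_t\ge\lambda_{u+1}/2$. These $\Delta_t$ sum to at most $\log(D_u/K)=O(E)$, so $u-r=O(1)$. Since each $m_t$ is $o(E)$, (A7) follows.

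**Step 2. Choosing $z$ and $\eta$.** Let $s^0$ be a global minimizer for $p^0$. Apply Step 1 to it, with $\eta=0$ and with $z_0=\lceil Ke^{E/\delta}\rceil$ in place of $z$. Define $z$ to be the last class of the tier of $s^0$ that contains $z_0+1$. By (A7), the number $\zeta=\log(z/K)/E$ satisfies $1/\delta\le\zeta=O(1)$. By (A6), $h_i(s^0)\le15z$ for all $i\le z$.

Since $\delta\zeta\ge1$, we can choose $\eta\in(0,\delta]$ with

$$(1+\eta)\zeta\in\mathbb Z-\delta/2 .\tag{A9}$$

Let $s$ be any global minimizer for the resulting weights $p$. All tier notation now refers to $s$, and (A7) applies to it.

**Step 3. A boundary falls exactly at $n$.** The vector $s$ is at least as good as $s^0$ for $p$, and $s^0$ is at least as good as $s$ for $p^0$. Adding these two inequalities and dividing by $\eta$ gives

$$\sum_{i\le z}\log h_i(s)\le\sum_{i\le z}\log h_i(s^0)\le z\log(15z).$$

Since $z!\ge(z/e)^z$, it follows that $\sum_{i\le z}\log(h_i(s)/i)\le4z$. All terms are nonnegative, so some $i\in[z/2,z]$ has $i\le h_i(s)\le e^8i$. Its tier $v$ satisfies $r\le v\le u$ and $\log(D_v/K)=\zeta E+O(1)$.

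For $r\le t<v$ we have $n<N_t<z$, so classes $N_t$ and $N_t+1$ both have weight $1+\eta$. By (A1), (A2) and (A7), $(1+\eta)\Delta_t=(1+o(1))E$. There are $O(1)$ such indices, so

$$\frac{1+\eta}{E}\log\frac{D_r}K=(1+\eta)\zeta-(v-r)+o(1).$$

The left side is nonnegative. By (A9), the right side is within $o(1)$ of $\mathbb Z-\delta/2$. So both sides are at least $1-\delta/2-o(1)$.

Suppose that $N_{r-1}<n$. Then the first class of tier $r$ has weight at least $1+\delta+\eta$. By (A6), $\log(D_{r-1}+1)\le\log K+o(E)$. Now (A2) and (A7) give

$$\frac{1+\delta+\eta}{1+\eta}\Big(1-\frac\delta2\Big)\le1+o(1).$$

The left side is at least $(1+4\delta/5)(1-\delta/2)\ge1+\delta/5$, a contradiction. Hence $N_{r-1}=n$.

**Step 4. Almost all heavy classes lie in the tier ending at $n$.** Put $t=r-1$, and suppose that $N_{t-1}\ge\max\{1,K/E\}$. Then

$$\Delta_{t-1}\le\log(1+n/N_{t-1})\le H+1 .$$

By (A1), $\lambda_t\le p_1(H+1)=(1-\delta+o(1))E$, which contradicts (A7). Therefore $N_{t-1}\le K/E$, and

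$$G(K)\le N_{t-1}p_1+K\bar p_t\le\frac{Kp_1}E+K\Big(1+2\delta+\frac{Kp_1}{n-K}\Big)=(1+2\delta+o(1))K .$$

Since $P(K)\ge KA$,

$$\rho_K(C)\ge\Big(\frac{1-\delta}{1+2\delta}-o(1)\Big)\frac EH .$$

Letting $\delta\to0$ proves the formula for $\rho_K(C)$.

**Fixed $K$.** In this case $E/H=(1+o(1))\sqrt{8\log C}/\log\log C$. The ratio for NDCG@$K$ is at most $\max_{k\le K}\rho_k(C)$, which has the same asymptotics. In the instance above, $K<E$ for large $C$, so $N_{t-1}=0$. Each of the first $K$ positions then has expected weight at most $1+2\delta+o(1)$, while its optimal weight is at least $A$. This gives the matching lower bound for NDCG@$K$. ∎

### A.7 Proof of Proposition 3.7

The achieved NDCG is at least $V=\sum_tM_t\,w(N_t)$, and the optimum is $\sum_ip_i\,w(i)$. Call a class $i\in B_t$ *buried* if $(1+i)^3\le N_t$. Every other class of $B_t$ has $w(i)\le3w(N_t)$. So the classes that are not buried contribute at most $3V$ to the optimum.

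Let $\mathcal T$ be the set of tiers that contain a buried class. For $t\in\mathcal T$, let $j$ be the last such class. Then $N_t\ge8$ and

$$D_{t-1}+j\le j(j+1)/2\le N_t^{2/3}.$$

The logarithm in (A3) is therefore at least $\log2$, and the buried classes of tier $t$ have total weight at most $N_t^{1/3}\lambda_t/\log2$.

For $t\in\mathcal T$ we also have $N_t\ge(N_{t-1}+2)^3\ge8N_{t-1}$. Hence $\sum_{t\in\mathcal T,\,t\le u}N_t^{1/3}\le2N_u^{1/3}$, and this sum is empty unless $N_u\ge8$. Using $\lambda_t\le\sum_{u\ge t}M_u/N_u$, the total buried weight is at most

$$\frac2{\log2}\sum_{u:\,N_u\ge8}M_uN_u^{-2/3}\le3V,$$

because $N^{-2/3}\le w(N)$ for $N\ge8$. Since $w\le1$, the optimum is at most $6V$. ∎
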